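\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Dimension-Free Rates for Sparse Coding\\ from a Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse codes can be computed faster when the algorithm is adapted to the dictionary.
Moreau and Bruna related this gain to factorizations $B=A\tran SA-R$ of the Gram matrix, with $A$ unitary, $S$ diagonal and $R\succeq0$.
Their bound after $N$ layers has a residual term of order $1/N$ and a commutation term, caused by the action of $A$ on the $\ell_1$ norm, which need not tend to zero.

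We gain a factor $N$ on both terms, still with one soft-thresholding per layer.
If $A$ changes the $\ell_1$ penalty of each unit vector by at most $\Delta$, and the starting point is within distance $r$ of a solution, a corrected splitting has error at most $\|R\|r^2/(N+1)^2+52\Delta r/(N+1)$.
The proof uses a dimension-free rigidity theorem: a unitary matrix that nearly preserves the $\ell_1$ norm is close to a signed permutation.
A second tuning has error $O\big((\|R\|+\|S\|\|A-I\|^2)r^2/N^2\big)$, so a rotation can be useful at every depth.
Finally, we construct dictionaries on which the better of the two bounds is optimal, up to a universal constant, among deterministic methods that query the gradient and multiply by $A$ and $A\tran$.
\end{abstract}

\section{Introduction}

Many methods in statistics and signal processing describe an observation by a few atoms of a dictionary.
The standard convex formulation is the Lasso \citep{Tib96}.
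For an input $x\in\R^n$, a dictionary $D\in\R^{n\times m}$ and $\lambda>0$, it asks for a minimizer $z^*$ of
\begin{equation}\label{eq:lasso}
F(z)=E(z)+G(z),\qquad E(z)=\tfrac12\|x-Dz\|^2,\qquad G(z)=\lambda\|z\|_1 .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_M^2=v\tran Mv$ and $B=D\tran D$.
The starting point is $z_0$, and $r>0$ is an upper bound on $\|z_0-z^*\|$.

After $N$ steps, ISTA and FISTA have errors $O(\|B\|r^2/N)$ and $O(\|B\|r^2/N^2)$ \citep{BT09}.
OptISTA guarantees $\|B\|r^2/(N+1)^2$ and is exactly optimal for black-box composite minimization \citep{JDR23}.
Methods that solve linear systems in $B$, such as ADMM or the primal--dual method of \citet{CP11}, give the different bound $O(\lambda\sqrt m\,r/N)$.
It does not involve $\|B\|$, but it grows with the number of atoms.

When many inputs share one dictionary, the algorithm itself can be adapted.
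\citet{GL10} did so by unfolding ISTA into a trainable network, LISTA.
\citet{MB17a} explained its speed through factorizations
\[
B=A\tran SA-R,\qquad A \text{ real unitary},\quad S\text{ diagonal},\quad R\succeq0,
\]
whose quality is measured by the residual $R$ and the commutation error $\delta_A(z)=\lambda(\|Az\|_1-\|z\|_1)$.
Their network, FacNet, thresholds in the basis $A$.
For a fixed pair $(A,S)$ with $R\succ0$, their Theorem~2.2 reads
\begin{equation}\label{eq:MB}
F(z_N)-F(z^*)\le\frac{\|z_0-z^*\|_R^2}{2N}+\frac1N\sum_{k=1}^{N}L_A(z_k)\|z_k-z^*\|-\frac{\beta}{2N},
\end{equation}
where $L_A$ is the local Lipschitz constant of $\delta_A$ and $\beta$ depends on the trajectory.
When the pair changes between layers, a further sum involving the increments of $R$ appears.
The middle term of \eqref{eq:MB} is an average and need not tend to zero.
They conclude that the benefit of a rotation is transient, and leave the extension to FISTA open.

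Later work has gone in other directions.
\citet{MB17b} keep the bound \eqref{eq:MB} and study factorizations of random dictionaries.
\citet{CLWY18} prove linear convergence of LISTA to a planted sparse vector under incoherence, which is a different target from the minimizer of \eqref{eq:lasso}.
\citet{AMMG19} show that if the parameters of a weight-coupled LISTA network converge and its output converges to the Lasso solution, then its deep layers approach ISTA steps.
This suggests that a lasting gain from a rotation requires layers with memory.

The question studied here is how fast \eqref{eq:lasso} can be solved from a factorization of given quality.
We add memory to the FacNet layer and prove, whenever $|\delta_A(z)|\le\Delta\|z\|$ for all $z$, that
\begin{equation}\label{eq:headline}
F(z_N)-F(z^*)\le\frac{\|z_0-z^*\|_R^2}{(N+1)^2}+\frac{52\,\Delta\,r}{N+1}.
\end{equation}
Compared with \eqref{eq:MB}, both terms gain a factor $N$, the size of $\delta_A$ replaces its Lipschitz constant, and nothing depends on the trajectory.
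The trivial factorization gives back the guarantee of OptISTA quoted above, and exact diagonalization gives back $O(\lambda\sqrt m\,r/N)$.
Intermediate factorizations can beat both by an unbounded factor.
Together with a second upper bound and a lower bound, this identifies the optimal dimension-free rate, in the query model of Section~\ref{sec:lower}, as
\begin{equation}\label{eq:minimax}
\frac{\|R\|r^2}{N^2}+\min\Big\{\frac{\Delta r}{N},\ \frac{\|S\|\,\|A-I\|^2r^2}{N^2}\Big\}.
\end{equation}

Several ingredients are classical.
Rates of the shape $1/N^2+1/N$ for saddle-point problems are due to \citet{Nes05} and \citet{CLO14}, with the full smoothness constant and the full coupling norm as coefficients.
Our momentum is that of the second proximal point method of \citet{Gul92}.
Our correction is a forward--backward--forward step \citep{Tse00}; see \citet{Gis19} for a general framework.
Increasing the dual weights to exploit smoothness follows \citet{CP11}, and the lower bound uses a resisting oracle in the manner of \citet{Nem92}.
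What is new is a splitting in which only $I-A$ is treated explicitly, the rigidity theorem that controls $I-A$ by $\delta_A$, and the resulting rate \eqref{eq:minimax}.
\citet{AN14} study a different rigidity question, for orthogonal matrices that send many vertices of the cube exactly to vertices.

Section~\ref{sec:upper} defines the scheme, states the upper bounds and interprets them.
Section~\ref{sec:lower} gives the lower bound.
The longer proofs are in Appendix~\ref{app:proofs}.

\section{Accelerated Splitting from a Matrix Factorization}\label{sec:upper}

\subsection{Corrected Unitary Splitting}

Let $h_\theta(u)=\sign(u)(|u|-\theta)_+$ act coordinatewise.
Let $\mathcal C=[-\lambda,\lambda]^m$, and let $\Pi(u)=u-h_\lambda(u)$ be the projection onto $\mathcal C$.
With $J=I-A$ we have
\[
G(z)=\max_{p\in\mathcal C}\ \ip{p}{Az}+\ip{p}{Jz}.
\]
Dropping the second term leaves $\lambda\|Az\|_1$, the penalty used by FacNet.
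We keep that term, evaluate it at stored points, and then correct the stored points.

As in \citet{MB17a}, the factorization may vary with the layer.
For $k\ge1$, let $A_k$ be unitary and $S_k$ diagonal, put $J_k=I-A_k$, and suppose that for some symmetric matrix $R$
\begin{equation}\label{eq:adm}
0\preceq R_k:=A_k\tran S_kA_k-B\preceq R .
\end{equation}
In particular $S_k\succeq0$.
Choose $C_k$ with $RC_k=R_k$.
For a fixed factorization, take $R$ to be its residual and $C_k=I$.
In general $C_k=R^\dagger R_k$ works, because the range of $R_k$ lies in that of $R$.

Let $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$.
Then $t_1=1$ and, for $k\ge1$,
\begin{equation}\label{eq:t}
t_k^2-t_{k-1}^2=t_k,\qquad t_k\ge (k+1)/2,\qquad t_{k+1}\le2t_k .
\end{equation}
The remaining parameters are a number $\tau>0$, diagonal matrices $0\prec\Gamma_1\preceq\Gamma_2\preceq\cdots$, and a vector $q_0$.
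Set $\xi_0=u_0=z_0$, $\Sigma_k=(S_k+\tau I)^{-1}$ and $\Lambda_k=\Gamma_k+t_k^2\Sigma_k$.
Layer $k$ first thresholds in the rotated basis:
\begin{equation}\label{eq:step}
\begin{aligned}
\bar z_k&=(1-t_k^{-1})z_{k-1}+t_k^{-1}\xi_{k-1},\\
b_k&=\Sigma_k\Big(S_kA_k\xi_{k-1}+A_k\big(\tau u_{k-1}-t_k\nabla E(\bar z_k)-t_kJ_k\tran q_{k-1}\big)\Big),\\
p_k&=\Pi(c_k),\qquad\text{where } c_k=\Lambda_k^{-1}\big(t_kb_k+t_kJ_ku_{k-1}+\Gamma_kq_{k-1}\big),\\
v_k&=A_k\tran(b_k-t_k\Sigma_kp_k).
\end{aligned}
\end{equation}
It then updates the estimate and the memory linearly:
\begin{equation}\label{eq:update}
\begin{aligned}
z_k&=(1-t_k^{-1})z_{k-1}+t_k^{-1}v_k,\\
\xi_k&=\xi_{k-1}+2C_k(v_k-\xi_{k-1}),\\
u_k&=v_k-\tau^{-1}t_kJ_k\tran(p_k-q_{k-1}),\\
\hat q_k&=p_k+t_k\Gamma_k^{-1}J_k(v_k-u_{k-1}),\\
q_k&=\Gamma_{k+1}^{-1}\big(\Gamma_k\hat q_k-(\Gamma_{k+1}-\Gamma_k)\nabla E(z_k)\big).
\end{aligned}
\end{equation}
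A layer inverts only diagonal matrices.
It costs one soft-thresholding and a bounded number of matrix--vector products, and Appendix~\ref{app:net} writes it as a LISTA layer.
If one sets $t_k=1$, $\xi_{k-1}=z_{k-1}$, $\tau=0$ and $\Gamma_k=0$, and deletes the terms in $J_k$, then $v_k$ is the output of a FacNet layer.

\subsection{Non-asymptotic Analysis}

Both upper bounds come from one inequality.
Write
\[
g_k=\nabla E(z_k),\qquad \ell_k(p)=E(z_k)+\ip{p}{z_k}-F(z^*),
\]
so that $F(z_k)-F(z^*)=\max_{p\in\mathcal C}\ell_k(p)$.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:adm}, and that $t_k^2J_kJ_k\tran\preceq\tau\Gamma_k$ for $1\le k\le N$.
Then for every $p\in\mathcal C$,
\begin{equation}\label{eq:master}
\begin{aligned}
t_N^2\ell_N(p)\le{}&\frac14\|z_0-z^*\|_R^2+\frac\tau2\|z_0-z^*\|^2+\frac12\|q_0-p\|_{\Gamma_1}^2\\
&+\frac12\sum_{k=1}^{N-1}\Big(\|g_k+p\|^2_{\Gamma_{k+1}-\Gamma_k}-t_k\|z_k-z^*\|_B^2\Big).
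\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Put $d_k=\xi_{k-1}-v_k$.
The definitions of $b_k$ and $v_k$ give
\[
t_k\big(\nabla E(\bar z_k)+A_k\tran p_k+J_k\tran q_{k-1}\big)=A_k\tran S_kA_kd_k+\tau(u_{k-1}-v_k).
\]
Here $t_k\nabla E(\bar z_k)=t_kg_k+Bd_k$ and $A_k\tran p_k+J_k\tran q_{k-1}=p_k-J_k\tran(p_k-q_{k-1})$.
Hence
\begin{equation}\label{eq:primal}
t_k(g_k+p_k)=R_kd_k+\tau(u_{k-1}-u_k).
\end{equation}
The vector $c_k-p_k$ lies in the normal cone of the cube $\mathcal C$ at $p_k$.
Since $\Lambda_k$ is diagonal and positive, so does
\[
\Lambda_k(c_k-p_k)=t_k(A_kv_k+J_ku_{k-1})-\Gamma_k(p_k-q_{k-1})=t_kv_k+\Gamma_k(q_{k-1}-\hat q_k).
\]
Therefore
\begin{equation}\label{eq:dual}
t_k\ip{v_k}{p-p_k}\le\ip{\Gamma_k(q_{k-1}-\hat q_k)}{p_k-p}.
\end{equation}

Next, we have $E(z_k)-E(z_{k-1})\le\ip{g_k}{z_k-z_{k-1}}$ and $E(z_k)-E(z^*)=\ip{g_k}{z_k-z^*}-\frac12\|z_k-z^*\|_B^2$.
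Add these with weights $t_{k-1}^2$ and $t_k$.
Using $t_k^2z_k=t_{k-1}^2z_{k-1}+t_kv_k$ and $G(z^*)\ge\ip{p_k}{z^*}$, and then \eqref{eq:primal} and \eqref{eq:dual}, we obtain
\begin{align}
&t_k^2\ell_k(p)-t_{k-1}^2\ell_{k-1}(p)+\tfrac{t_k}2\|z_k-z^*\|_B^2
\ \le\ t_k\ip{g_k+p_k}{v_k-z^*}+t_k\ip{v_k}{p-p_k}\nonumber\\
&\qquad\le\ip{R_kd_k}{v_k-z^*}+\tau\ip{u_{k-1}-u_k}{v_k-z^*}+\ip{\Gamma_k(q_{k-1}-\hat q_k)}{p_k-p}.\label{eq:three}
\end{align}

Consider the first term of \eqref{eq:three}.
By Cauchy--Schwarz and $R_k\preceq R$,
\[
\|C_kd_k\|_R^2=\ip{C_kd_k}{R_kd_k}\le\|C_kd_k\|_R\|d_k\|_{R_k},
\]
so $\|C_kd_k\|_R\le\|d_k\|_{R_k}$.
As $\xi_k=\xi_{k-1}-2C_kd_k$, it follows that
\[
\tfrac14\|\xi_{k-1}-z^*\|_R^2-\tfrac14\|\xi_k-z^*\|_R^2
=\ip{R_kd_k}{\xi_{k-1}-z^*}-\|C_kd_k\|_R^2\ge\ip{R_kd_k}{v_k-z^*}.
\]
The other two terms of \eqref{eq:three} add up to
\begin{align*}
&\tfrac\tau2\big(\|u_{k-1}-z^*\|^2-\|u_k-z^*\|^2\big)+\tfrac12\big(\|q_{k-1}-p\|_{\Gamma_k}^2-\|\hat q_k-p\|_{\Gamma_k}^2\big)\\
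&+\tfrac12\big[\tau\|u_k-v_k\|^2-\|p_k-q_{k-1}\|_{\Gamma_k}^2\big]+\tfrac12\big[\|\hat q_k-p_k\|_{\Gamma_k}^2-\tau\|v_k-u_{k-1}\|^2\big].
\end{align*}
The hypothesis says that $t_k^2\|\Gamma_k^{-1/2}J_k\|^2\le\tau$.
By the definitions of $u_k$ and $\hat q_k$, both square brackets are therefore nonpositive.
Finally, each coordinate of $q_k$ is a convex combination of those of $\hat q_k$ and $-g_k$, which gives
\[
\|q_k-p\|^2_{\Gamma_{k+1}}\le\|\hat q_k-p\|^2_{\Gamma_k}+\|g_k+p\|^2_{\Gamma_{k+1}-\Gamma_k}.
\]
Summing \eqref{eq:three} over $k=1,\dots,N$ and dropping the nonpositive terms of index $N$ proves \eqref{eq:master}.
\end{proof}

Two choices of parameters are useful.
The first uses the boundedness of $\mathcal C$, and the second uses the smoothness of $E$.

\begin{theorem}\label{thm:main}
Let $(A_k,S_k)_{k\ge1}$ satisfy \eqref{eq:adm}, and run \eqref{eq:step}--\eqref{eq:update}.
\begin{enumerate}
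\item[(i)] Fix $N\ge1$. Let $W\succ0$ be diagonal with $J_kJ_k\tran\preceq W$ for all $k$, and put $\kappa=\sqrt{\tr W}$.
With $\tau=\lambda\kappa t_N/r$, $\Gamma_k=t_N^2W/\tau$ and $q_0=0$,
\[
F(z_N)-F(z^*)\le\frac{\|z_0-z^*\|_R^2}{(N+1)^2}+\frac{2\lambda\kappa r}{N+1}.
\]
\item[(ii)] Let $L,\epsilon>0$ satisfy $\|S_k\|\le L$ and $\|A_k-I\|\le\epsilon$ for all $k$.
Take $\tau=4L\epsilon^2$, $\Gamma_k=\frac{t_k^2}{4L}I$ and $q_0=\Pi(S_1z_0-\nabla E(z_0))$.
Then for every $N\ge1$, the point $z_N^+=h_{\lambda/L}(z_N-g_N/L)$ satisfies
\[
F(z_N^+)-F(z^*)\le\frac{6\|z_0-z^*\|_R^2+20L\epsilon^2\|z_0-z^*\|^2}{(N+1)^2}.
\]
\end{enumerate}
\end{theorem}

The best $W$ in (i) solves a semidefinite program that does not depend on $x$.
It remains to compare $\kappa$ with the commutation error.
Define
\[
\eta(A)=\max_{\|z\|\le1}\big|\|Az\|_1-\|z\|_1\big|,\qquad \nu(A)=\max_{\|z\|\le1}\|Az-z\|_1 .
\]
Thus $\lambda\eta(A)$ is the smallest $\Delta$ with $|\delta_A(z)|\le\Delta\|z\|$ for all $z$.
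The triangle inequality gives $\eta\le\nu$, as \citet{MB17a} observe.
The converse also holds, after relabelling the rows of $A$, and it loses nothing in the dimension.

\begin{theorem}[Rigidity]\label{thm:rigid}
For every real unitary $A$ there is a signed permutation matrix $P$ such that
\[
\eta(A)\le\nu(PA)\le20.5\,\eta(A).
\]
\end{theorem}

Replacing $(A,S)$ by $(PA,PSP\tran)$ changes neither $R$ nor $\delta_A$.
This leads to the bound announced in the introduction.

\begin{corollary}\label{cor:delta}
Let $B=A\tran SA-R$ with $A$ unitary, $S$ diagonal and $R\succeq0$.
Let $\Delta>0$ satisfy $|\delta_A(z)|\le\Delta\|z\|$ for all $z$.
Then Theorem~\ref{thm:main}(i) applies to the fixed pair $(PA,PSP\tran)$ with $\lambda\kappa=26\Delta$, and \eqref{eq:headline} holds.
\end{corollary}

\noindent\textbf{Remarks:}
For $A=I$ and $S=\|B\|I$, the matrix $W$ can be arbitrarily small.
The bound in (i) then tends to $\big(\|B\|\|z_0-z^*\|^2-\|D(z_0-z^*)\|^2\big)/(N+1)^2$, which has the leading constant of OptISTA.
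For an eigenbasis of $B$ we have $R=0$, and $W=4I$ gives $4\lambda\sqrt m\,r/(N+1)$.

The number $\lambda\eta(A)$ is at most $\sup_zL_A(z)$, and it tends to zero as $A\to I$.
In contrast, $\sup_zL_A(z)\ge\lambda$ unless $A$ is a signed permutation.
Indeed, if a row of $A$ is not a signed coordinate vector, the gradient of $\delta_A$ has a jump of norm $2\lambda$ across the hyperplane orthogonal to that row.

\subsection{Interpretation}

\subsubsection{The gain from a rotation persists}

Take $D=(\cos\phi,\sin\phi)$ with $\phi>0$ small, and let $A$ be the rotation with first row $D$.
Let $S=\diag(1,0)+\phi^2I$, so that $R=\phi^2I$, $\|A-I\|\le\phi$, and we may take $\Delta=\sqrt2\lambda\phi$.
Started at $0$, the FacNet iterates stay on the line spanned by $D\tran$.
For $x>2\lambda$, the minimum of $F$ on this line is $\lambda\alpha x-\lambda^2\alpha^2/2$ with $\alpha=\cos\phi+\sin\phi$.
The value $F(z^*)$ is the same expression with $\alpha=1/\cos\phi$.
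So at every depth the error of FacNet with this pair is at least
\[
\lambda\sin\phi\,(1-\tan\phi)(x-2\lambda),
\]
which has order $\Delta\|z^*\|$ when $x\ge4\lambda$.
No analysis of the uncorrected iteration could therefore give \eqref{eq:headline}.

In the same example, Theorem~\ref{thm:main}(ii) gives $O(\phi^2r^2/N^2)$ for all $N$.
Every factorization with $A=I$ has $\|R\|\ge\cos\phi\sin\phi$, because of the off-diagonal entry of $B$.
The rotation thus lowers the coefficient of $r^2/N^2$ from order $\phi$ to order $\phi^2$, at all depths.

\subsubsection{Large eigenvalues with sparse eigenvectors}

\citet{MB17a} argue that acceleration is hard when the large eigenvalues of $B$ have spread-out eigenvectors.
The next statement quantifies the favorable side of this observation, for every dictionary.
Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $B$.
Let $V_j$ be the span of the first $j$ vectors of a corresponding orthonormal eigenbasis, and put $\chi_j=\max\{\|v\|_1:v\in V_j,\ \|v\|=1\}$.

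\begin{corollary}\label{cor:spec}
For each $1\le j<m$ there is a factorization for which Theorem~\ref{thm:main}(i) gives
\[
F(z_N)-F(z^*)\le\frac{\mu_{j+1}r^2}{(N+1)^2}+\frac{9\lambda\chi_jr}{N+1}.
\]
\end{corollary}

For instance, let $D=[D_1,D_2]$ have unit atoms.
Suppose that $D_1$ is a cluster of $\sqrt m$ atoms with pairwise inner products $1/2$, and that $\|D_2\|=O(1)$.
Then $\mu_1\ge\sqrt m/2$, while Weyl's inequality gives $\mu_2\le\frac12+\|D_2\|^2$.
Outside the cluster, the top eigenvector has norm at most $\|D_2\|/\sqrt{\mu_1}$, so $\chi_1=O(m^{1/4})$.
At depth $N\asymp r/\lambda$, the bounds $\|B\|r^2/N^2$ and $\lambda\sqrt m\,r/N$ both have order $\lambda^2m^{1/2}$.
Corollary~\ref{cor:spec} gives $O(\lambda^2m^{1/4})$.

\section{Adversarial Dictionaries}\label{sec:lower}

We now show that no term of \eqref{eq:minimax} can be improved.
An \emph{$N$-round method of width $w$} is given $m$, $\lambda$, $S$ and $z_0$.
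In each of $N$ rounds it submits up to $w$ vectors $z$, and for each it receives $\nabla E(z)$, $Az$ and $A\tran z$.
It then outputs a point $\hat z$.
The queries and the output are arbitrary deterministic functions of the earlier answers.
ISTA, FISTA, OptISTA, FacNet with the pair $(A,S)$, and our scheme with that pair all use a bounded number of rounds of bounded width per layer.

\begin{theorem}\label{thm:lower}
Let $N,w\ge1$, $0<\rho\le L/2$, $0<\epsilon\le1$ and $\Delta,r>0$.
There are $m,\lambda,z_0$ and a diagonal $S$, with $\lambda\epsilon\sqrt m=\Delta$ and $0\prec S\preceq LI$, such that the following holds.
For every $N$-round method of width $w$, there are $D$, $x$ and a unitary $A$ with
\[
0\prec A\tran SA-B\preceq\rho I,\qquad\|A-I\|\le\epsilon,\qquad\|z_0-z^*\|=r,
\]
for which
\[
F(\hat z)-F(z^*)\ge\frac{\rho r^2}{64(N+1)^2}+\min\Big\{\frac{\Delta r}{36(N+1)},\ \frac{L\epsilon^2r^2}{1600(N+1)^2}\Big\}.
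\]
\end{theorem}

These instances satisfy $|\delta_A(z)|\le\lambda\sqrt m\,\|Az-z\|\le\Delta\|z\|$.
Moreover, the choice $W=\epsilon^2I$ is admissible, gives $\lambda\kappa=\Delta$, and needs no further knowledge of $A$.
The better of the two parts of Theorem~\ref{thm:main} therefore matches the lower bound up to a universal factor, once $N$ exceeds a universal constant.
In particular, the commutation term changes from a $1/N$ decay to a $1/N^2$ decay at depth $N\asymp L\epsilon^2r/\Delta$.

\section{Conclusions}

With memory in the layers, the residual of a factorization contributes to the error at rate $1/N^2$, and its distortion of the $\ell_1$ norm contributes at rate $1/N$.
At large depth, the cost of the rotation becomes quadratic in both $\|A-I\|$ and $1/N$.
These dependences are optimal in the model of Section~\ref{sec:lower}.

The results have limits.
The scheme stores three more vectors than FacNet, and its first tuning needs $N$ and $r$ in advance.
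The lower bound concerns deterministic methods, and uses large dictionaries with unnormalized atoms and a nonzero starting point.
It does not cover networks whose weights are arbitrary functions of $D$.
We have not optimized the constant in Theorem~\ref{thm:rigid}, and we do not study whether training finds the weights constructed here.

\begin{thebibliography}{99}
\bibitem[Aaronson and Nguyen(2014)]{AN14} S.~Aaronson and H.~Nguyen. Near invariance of the hypercube. arXiv:1409.7447, 2014.
\bibitem[Ablin et~al.(2019)]{AMMG19} P.~Ablin, T.~Moreau, M.~Massias and A.~Gramfort. Learning step sizes for unfolded sparse coding. In \emph{NeurIPS}, 2019.
\bibitem[Beck and Teboulle(2009)]{BT09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.
\bibitem[Chambolle and Pock(2011)]{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
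\bibitem[Chen et~al.(2018)]{CLWY18} X.~Chen, J.~Liu, Z.~Wang and W.~Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. In \emph{NeurIPS}, 2018.
\bibitem[Chen et~al.(2014)]{CLO14} Y.~Chen, G.~Lan and Y.~Ouyang. Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM J. Optim.}, 24:1779--1814, 2014.
\bibitem[Giselsson(2019)]{Gis19} P.~Giselsson. Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449, 2019.
\bibitem[Gregor and LeCun(2010)]{GL10} K.~Gregor and Y.~LeCun. Learning fast approximations of sparse coding. In \emph{ICML}, 2010.
\bibitem[G\"uler(1992)]{Gul92} O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.}, 2:649--664, 1992.
\bibitem[Jang et~al.(2023)]{JDR23} U.~Jang, S.~Das Gupta and E.~K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
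\bibitem[Moreau and Bruna(2017a)]{MB17a} T.~Moreau and J.~Bruna. Understanding trainable sparse coding via matrix factorization. In \emph{ICLR}, 2017. arXiv:1609.00285.
\bibitem[Moreau and Bruna(2017b)]{MB17b} T.~Moreau and J.~Bruna. Understanding the learned iterative soft thresholding algorithm with matrix factorization. arXiv:1706.01338, 2017.
\bibitem[Nemirovsky(1992)]{Nem92} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8:153--175, 1992.
\bibitem[Nesterov(1998)]{Nes98} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9:141--160, 1998.
\bibitem[Nesterov(2005)]{Nes05} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.
\bibitem[Szarek(1976)]{Sza76} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58:197--208, 1976.
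\bibitem[Tibshirani(1996)]{Tib96} R.~Tibshirani. Regression shrinkage and selection via the Lasso. \emph{J. Roy. Statist. Soc. B}, 58:267--288, 1996.
\bibitem[Tseng(2000)]{Tse00} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38:431--446, 2000.
\end{thebibliography}

\appendix

\section{The Scheme as a LISTA Network}\label{app:net}

Let $y_k=(z_k,\xi_k,u_k,q_k)\in\R^{4m}$.
The vector $c_k$ is linear in $(y_{k-1},x)$, and $y_k$ is linear in $(y_{k-1},h_\lambda(c_k),x)$.
Since $h_0$ is the identity, the vectors $Z_k=(y_{k-1},h_\lambda(c_k))\in\R^{5m}$ obey
\[
Z_{k+1}=h_\theta\big(W_g^{(k)}Z_k+W_e^{(k)}x\big),
\]
with threshold $0$ on the first $4m$ units and $\lambda$ on the last $m$.
The weights do not depend on $x$, provided that in Theorem~\ref{thm:main}(i) the same $r$ is used for all inputs.
The estimate $z_N$ is a linear function of $(Z_N,x)$.

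\section{Proofs}\label{app:proofs}

We use two published inequalities.
\begin{enumerate}
\item[(K)] For $\sigma$ uniform on $\{\pm1\}^d$ and $a\in\R^d$, $\Ex|\ip a\sigma|\ge\|a\|/\sqrt2$ \citep{Sza76}.
\item[(G)] For $M\succeq0$,
\[
\max\{\tr(MX):X\succeq0,\ X_{ii}=1\text{ for all }i\}\le\frac\pi2\max_{\sigma\in\{\pm1\}^m}\sigma\tran M\sigma .
\]
This is the little Grothendieck inequality, in the form given by \citet{Nes98}.
By semidefinite duality, the left side equals $\min\{\tr W:W\text{ diagonal},\ W\succeq M\}$.
\end{enumerate}
The matrix $J=I-A$ is normal, so
\begin{equation}\label{eq:nu}
\nu(A)=\max_{\sigma\in\{\pm1\}^m}\|J\tran\sigma\|=\max_{\sigma\in\{\pm1\}^m}\|J\sigma\| .
\end{equation}
Apply (G) to $M=JJ\tran$, and add a positive multiple of $I$ to the optimal $W$.
This shows:
\begin{equation}\label{eq:W}
\text{if }\kappa>\sqrt{\pi/2}\,\nu(A),\text{ then some diagonal }W\succ0\text{ has }JJ\tran\preceq W\text{ and }\tr W=\kappa^2 .
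\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) For $k\le N$ we have $t_k^2J_kJ_k\tran\preceq t_N^2W=\tau\Gamma_k$, so Proposition~\ref{prop:main} applies.
The sum in \eqref{eq:master} is nonpositive because $\Gamma_k$ is constant.
Also $\|p\|_W^2\le\lambda^2\kappa^2$ on $\mathcal C$.
Hence
\[
t_N^2\ell_N(p)\le\frac14\|z_0-z^*\|_R^2+\frac{\tau r^2}2+\frac{t_N^2\lambda^2\kappa^2}{2\tau}=\frac14\|z_0-z^*\|_R^2+t_N\lambda\kappa r .
\]
Maximize over $p\in\mathcal C$ and use $t_N\ge(N+1)/2$.

\medskip\noindent
(ii) Now $\tau\Gamma_k=t_k^2\epsilon^2I$, so Proposition~\ref{prop:main} applies for every $N$.
Let $p^*=-\nabla E(z^*)\in\partial G(z^*)$.
Then $p^*\in\mathcal C$, $\ip{p^*}{z^*}=G(z^*)$ and $g_k+p^*=B(z_k-z^*)$.
Since $B\preceq LI$,
\begin{equation}\label{eq:coco}
\frac1{2L}\|g_k+p^*\|^2\le\frac12\|z_k-z^*\|_B^2=\ell_k(p^*).
\end{equation}
We have $\Gamma_{k+1}-\Gamma_k=\frac{t_{k+1}}{4L}I$.
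Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, then \eqref{eq:coco} and $t_{k+1}\le2t_k$, we get
\begin{align*}
\|g_k+p\|^2_{\Gamma_{k+1}-\Gamma_k}&\le t_k\|z_k-z^*\|_B^2+\frac{t_{k+1}}{2L}\|p-p^*\|^2,\\
\|q_0-p\|^2_{\Gamma_1}&\le\frac1{2L}\|q_0-p^*\|^2+\frac{t_1}{2L}\|p-p^*\|^2 .
\end{align*}
Write $e=z_0-z^*$.
As $t_1+\dots+t_N=t_N^2$, inequality \eqref{eq:master} gives, for all $p\in\mathcal C$,
\begin{equation}\label{eq:X}
\ell_N(p)\le\frac{X}{t_N^2}+\frac{\|p-p^*\|^2}{4L},\qquad
X=\frac14\|e\|_R^2+2L\epsilon^2\|e\|^2+\frac{\|q_0-p^*\|^2}{4L}.
\end{equation}

Take $p=L(z_N-z_N^+)-g_N$.
It belongs to $\partial G(z_N^+)\subset\mathcal C$, so $G(z_N^+)=\ip p{z_N^+}$.
Therefore
\begin{align*}
F(z_N^+)-F(z^*)&\le\ell_N(p)+\ip{g_N+p}{z_N^+-z_N}+\frac L2\|z_N^+-z_N\|^2
=\ell_N(p)-\frac{\|g_N+p\|^2}{2L}\\
&\le\frac X{t_N^2}+\frac{\|g_N+p^*\|^2}{2L}\le\frac X{t_N^2}+\ell_N(p^*)\le\frac{2X}{t_N^2}.
\end{align*}
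The second line uses \eqref{eq:X} with $\|p-p^*\|^2\le2\|g_N+p\|^2+2\|g_N+p^*\|^2$, then \eqref{eq:coco}, then \eqref{eq:X} at $p^*$.

It remains to bound $X$.
The vector $S_1z^*$ lies in the normal cone of $\mathcal C$ at $p^*$, so $p^*=\Pi(S_1z^*-\nabla E(z^*))$.
Since $\Pi$ is nonexpansive,
\[
\|q_0-p^*\|\le\|(S_1-B)e\|\le\|R_1e\|+\|S_1-A_1\tran S_1A_1\|\,\|e\| .
\]
From $R_1\preceq LI$ and $R_1\preceq R$ we get $\|R_1e\|^2\le L\|e\|_R^2$.
The matrix $S'=S_1-\frac L2I$ has norm at most $L/2$, and so
\[
\|S_1-A_1\tran S_1A_1\|=\|A_1S_1-S_1A_1\|=\|S'J_1-J_1S'\|\le L\epsilon .
\]
Thus $\|q_0-p^*\|^2\le2L\|e\|_R^2+2L^2\epsilon^2\|e\|^2$, and $X\le\frac34\|e\|_R^2+\frac52L\epsilon^2\|e\|^2$.
The claim follows from $2/t_N^2\le8/(N+1)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

The left inequality holds for every $P$, because $\eta(PA)=\eta(A)$.
Call an entry of $A$ \emph{large} if its square exceeds $2/3$.
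Each row and each column has at most one large entry.
Choose $P$ so that all large entries of $PA$ are on the diagonal and the diagonal is nonnegative.
Rename $PA$ as $A=(a_{ij})$, and put $\eta=\eta(A)$ and $\gamma_i=1-a_{ii}\in[0,1]$.

\emph{Step 1: vertices of the cube are mapped near the cube.}
Let $\sigma\in\{\pm1\}^m$ and $y=h_1(A\sigma)$.
Then
\[
\|y\|^2=\ip{A\sigma}y-\|y\|_1\le\|A\tran y\|_1-\|y\|_1\le\eta\|y\| .
\]
Hence, for every sign vector $\sigma$,
\begin{equation}\label{eq:vertex}
\sum_i h_1\big((A\sigma)_i\big)^2\le\eta^2 .
\end{equation}

\emph{Step 2: the diagonal.}
Let $\sigma$ be uniform on $\{\pm1\}^m$, and fix a row $i$ and a set $K$ of columns.
Write $(A\sigma)_i=X_1+X_2$ with $X_1=\sum_{j\in K}a_{ij}\sigma_j$.
Put $v=\sum_{j\in K}a_{ij}^2$ and $Y=|X_1|+|X_2|$.
By independence and (K),
\[
\Ex Y^2=1+2\,\Ex|X_1|\,\Ex|X_2|\ge1+\sqrt{v(1-v)} .
\]
Since $X_1$ and $X_2$ are independent and symmetric, $X_1+X_2$ has the law of $\pm|X_1|\pm|X_2|$ with independent uniform signs.
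These signs agree with probability $1/2$.
Combining this with the triangle inequality in $L^2$, applied to $Y\le1+(Y-1)_+$, gives
\[
\Ex\,h_1\big((A\sigma)_i\big)^2\ge\tfrac12\Ex(Y-1)_+^2\ge\tfrac12\Big(\sqrt{\Ex Y^2}-1\Big)^2\ge\frac{v(1-v)}{10}.
\]
The last step uses $(\sqrt{1+s}-1)^2=s^2/(\sqrt{1+s}+1)^2\ge s^2/5$ for $0\le s\le1/2$.

If $a_{ii}$ is large, take $K=\{i\}$.
Then $v(1-v)\ge\frac23\gamma_i$.
Otherwise the row has no large entry, and we can choose $K$ with $v\in[1/3,2/3]$.
Indeed, either one squared entry lies in this interval, or all are below $1/3$ and some partial sum lies in it.
Then $v(1-v)\ge2/9$.
In both cases $v(1-v)\ge\frac29\gamma_i^2$.
Summing over $i$ and using \eqref{eq:vertex},
\[
\|\gamma\|\le\sqrt{45}\,\eta .
\]

\emph{Step 3: the off-diagonal part.}
Now fix any $\sigma\in\{\pm1\}^m$, and let $o_i=\sum_{j\ne i}a_{ij}\sigma_j$.
Let $\omega\in\{\pm1\}^m$ have independent coordinates with $\Ex\omega=\frac23\sigma$.
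Choose a sign $s_i$ with $s_io_i=|o_i|$.
The event $\{\omega_i=s_i\}$ has probability at least $1/6$.
Conditionally on this event, $s_i(A\omega)_i$ has mean $a_{ii}+\frac23|o_i|$.
The function $h_1^2$ is even and convex, so Jensen's inequality gives
\[
\Ex\,h_1\big((A\omega)_i\big)^2\ge\tfrac16\big(\tfrac23|o_i|-\gamma_i\big)_+^2 .
\]
Summing over $i$ and applying \eqref{eq:vertex} to $\omega$ yields $\frac23\|o\|\le\sqrt6\,\eta+\|\gamma\|$.
Therefore
\[
\|(A-I)\sigma\|\le\|o\|+\|\gamma\|\le\big(\tfrac32\sqrt6+\tfrac52\sqrt{45}\big)\eta\le20.5\,\eta .
\]
By \eqref{eq:nu}, this proves the theorem. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
We have $\eta(A)\le\Delta/\lambda$ and $20.5\sqrt{\pi/2}<26$.
By Theorem~\ref{thm:rigid}, \eqref{eq:W} applies to $PA$ with $\kappa=26\Delta/\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
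Let $U$ be the span of the first $j$ coordinate vectors.
The singular value decomposition provides orthonormal bases $(y_i)$ of $V_j$ and $(f_i)$ of $U$ such that $\ip{y_i}{f_l}=0$ for $i\ne l$ and $\ip{y_i}{f_i}=\cos\theta_i$, with $\theta_i\in[0,\pi/2]$.
When $\theta_i>0$, write $y_i=\cos\theta_i\,f_i+\sin\theta_i\,f_i'$.
The vectors $f_i'$ are orthonormal and orthogonal to $U$.

Let $A'$ rotate each plane spanned by $f_i,f_i'$ so that $A'y_i=f_i$, and fix the orthogonal complement of these planes.
Let $A=A''A'$, where the unitary $A''$ fixes $U^\perp$ pointwise and is chosen so that $A$ sends the first $j$ eigenvectors to the first $j$ coordinate vectors.
With $S=\diag(\mu_1,\dots,\mu_j,\mu_{j+1},\dots,\mu_{j+1})$ we have $0\preceq R\preceq\mu_{j+1}I$.

Let $\|z\|\le1$, and let $z^{(i)}$ be its projection on the $i$-th plane.
The component of $Az-z$ in $U$ has $\ell_1$ norm at most $2\sqrt j$.
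Its component in $U^\perp$ is that of $A'z-z$.
It has the form $\sum_i\alpha_if_i'$, with
\[
|\alpha_i|\le2\sin(\theta_i/2)\|z^{(i)}\|\le\sqrt2\sin\theta_i\,\|z^{(i)}\| .
\]
This component is also obtained by zeroing the first $j$ coordinates of $\sum_i(\alpha_i/\sin\theta_i)y_i$, a vector of $V_j$ with norm at most $\sqrt2$.
Its $\ell_1$ norm is thus at most $\sqrt2\chi_j$.

If $P_V$ is the orthogonal projection onto $V_j$, then $\chi_j^2=\max_\sigma\|P_V\sigma\|^2\ge\Ex\|P_V\sigma\|^2=j$, where $\sigma$ ranges over sign vectors.
Hence $\nu(A)\le(2+\sqrt2)\chi_j$, and \eqref{eq:W} applies with $\kappa=4.5\chi_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
T=2N+1,\qquad d=13wN+2T+2,\qquad m_1=2^d,\qquad m=m_1+d\le2m_1,\qquad\lambda=\frac\Delta{\epsilon\sqrt m}.
\]
We write vectors and matrices in blocks according to $\R^m=\R^{m_1}\times\R^d$.
Let the rows of $\Phi\in\R^{m_1\times d}$ be all the sign vectors, divided by $\sqrt{m_1}$.
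Then $\Phi\tran\Phi=I$, and (K) gives
\begin{equation}\label{eq:Phi}
\|\Phi y\|_1\ge\sqrt{m_1/2}\,\|y\|\qquad\text{for all }y\in\R^d .
\end{equation}

\emph{Step 1: a hidden shift.}
Let $f_{-T},\dots,f_T$ be orthonormal vectors of $\R^d$, to be chosen in Step~3.
Define a unitary $Q$ by $Qf_j=f_{j+1}$ for $j<T$, $Qf_T=-f_{-T}$, and $Q=-I$ on the orthogonal complement of the $f_j$.
Since $Q^{2T+1}=-I$, the matrix $H=I-Q$ is invertible.
Put
\[
\alpha=\frac{2r}{\sqrt{2T+1}},\qquad\zeta=\frac\alpha2\Big(\sum_{j\ge0}f_j-\sum_{j<0}f_j\Big).
\]
Then $\|\zeta\|=r$, $H\zeta=\alpha f_0$ and $H\tran\sum_jf_j=2f_T$.
If $\omega\perp f_T$, it follows that $\ip{H(\omega-\zeta)}{\sum_jf_j}=-\alpha$, and so
\begin{equation}\label{eq:resid}
\|H(\omega-\zeta)\|\ge\frac{2r}{2T+1}\ge\frac r{2(N+1)} .
\end{equation}

\emph{Step 2: the instance.}
Let $c=\cos(\epsilon/2)$ and $s=\sin(\epsilon/2)$.
For a unitary $U\in\R^{d\times d}$, the matrix
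\[
\mathcal R(U)=\begin{pmatrix}I-(1-c)\Phi\Phi\tran&s\Phi U\\-sU\tran\Phi\tran&cI\end{pmatrix}
\]
rotates $d$ mutually orthogonal planes by the angle $\epsilon/2$ and fixes their complement.
So it is unitary, and $\|\mathcal R(U)-I\|\le\epsilon/2$.
Define
\[
A=\mathcal R(I)\mathcal R(-Q)=\begin{pmatrix}I-s^2\Phi H\tran\Phi\tran&cs\,\Phi H\\-cs\,H\tran\Phi\tran&I-s^2H\end{pmatrix},
\]
\[
S=\frac L2\diag(I,0)+\rho I,\qquad B=\frac L2A\tran\diag(I,0)A+\frac\rho8\diag(0,H\tran H).
\]
Then $\|A-I\|\le\epsilon$ and $0\prec S\preceq LI$.
Since $\|H\|\le2$, we also have $\frac\rho2I\preceq A\tran SA-B\preceq\rho I$.

Let $Y=c^2I+s^2Q\tran$.
Its singular values lie in $[\cos\epsilon,1]\subset[1/2,1]$.
The upper left block of $A$ is $A_{11}=(I-\Phi\Phi\tran)+\Phi Y\Phi\tran$.
Its singular values also lie in $[1/2,1]$, and $A_{11}\Phi=\Phi Y$.
Since $A_{11}$ and $H$ are invertible, $B\succ0$.
With $\mathbf 1\in\R^d$ the vector of ones, set
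\[
z_0=(0,r\mathbf 1),\quad z^*=(0,r\mathbf 1+\zeta),\quad p^*=(0,\lambda\mathbf 1),\quad D=B^{1/2},\quad x=Dz^*+D^{-1}p^* .
\]
Then $\nabla E(z)=B(z-z^*)-p^*$.
The entries of $z^*$ are nonnegative, so $p^*\in\partial G(z^*)$.
Hence $z^*$ is the unique minimizer, $\|z_0-z^*\|=r$, and
\begin{equation}\label{eq:gap}
F(z)-F(z^*)=\tfrac12\|z-z^*\|_B^2+G(z)-\ip{p^*}z .
\end{equation}
The data $m,\lambda,S,z_0$ given to the method do not depend on the $f_j$.

\emph{Step 3: the resisting oracle.}
Fix a unit vector $f_0$.
A product by $A$ or $A\tran$ needs two simultaneous products by $Q$ or $Q\tran$.
A product by $B$ needs six, in two successive batches.
Moreover,
\[
\nabla E(z)=B(z-z_0)-p^*-\frac L2A\tran(cs\,\alpha\Phi f_0,\,0)-\frac\rho8(0,\,\alpha H\tran f_0),
\]
and the last two terms need three more products.
One round can thus be answered with at most $13w$ products by $Q$ or $Q\tran$, in two batches.
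Write the output as $\hat z=z_0+(a,\omega)$, and regard $\omega$ as a final batch.
There are then $T$ batches, containing at most $13wN+1$ vectors in all.

On receiving batch $i$, choose orthonormal vectors $f_i,f_{-i}$ that are orthogonal to the earlier $f_j$ and to every vector in batches $1,\dots,i$.
The value of $d$ makes this possible.
A vector $y$ of batch $i$ is then orthogonal to all $f_j$ with $|j|\ge i$, including those chosen later.
So for $i<T$,
\[
Qy=-y+\sum_{|j|<i}\ip y{f_j}(f_j+f_{j+1}),\qquad Q\tran y=-y+\sum_{|j|<i}\ip y{f_j}(f_j+f_{j-1}).
\]
These formulas involve only vectors already chosen, and we use them as the answers.
All answers agree with the final $Q$, and $\omega\perp f_T$.

\emph{Step 4: the error.}
Put $e=H(\omega-\zeta)$ and $e'=cs\,Y^{-1}e$.
We have $cs=\frac12\sin\epsilon\ge\frac25\epsilon$.
By \eqref{eq:resid},
\[
\|e\|\ge\frac r{2(N+1)},\qquad\|e'\|\ge\frac{\epsilon r}{5(N+1)} .
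\]
The first block of $A(\hat z-z^*)$ is $A_{11}a+cs\,\Phi e=A_{11}(a+\Phi e')$.
Also $G(\hat z)-\ip{p^*}{\hat z}\ge\lambda\|a\|_1$.
So \eqref{eq:gap} gives
\[
F(\hat z)-F(z^*)\ge\frac\rho{16}\|e\|^2+\frac L{16}\|a+\Phi e'\|^2+\lambda\|a\|_1 .
\]
The first term is at least $\rho r^2/(64(N+1)^2)$.
If $\|a+\Phi e'\|\ge\frac12\|e'\|$, the second term is at least $L\epsilon^2r^2/(1600(N+1)^2)$.
Otherwise, by \eqref{eq:Phi},
\[
\|a\|_1\ge\|\Phi e'\|_1-\sqrt{m_1}\,\|a+\Phi e'\|\ge\Big(\frac1{\sqrt2}-\frac12\Big)\sqrt{m_1}\,\|e'\|\ge\frac{\sqrt m}{5\sqrt2}\|e'\| .
\]
The third term is then at least $\Delta r/(25\sqrt2\,(N+1))\ge\Delta r/(36(N+1))$. \qed

\end{document}
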